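# Finding Small Strategies for Sure Parity and Reachability Thresholds: A Tight Quasi-Polynomial Bound under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berthon, Katoen and Winkler studied Markov decision processes in which a parity objective must hold surely while sink states are reached with given probabilities. For clean MDPs and strict thresholds, they decide in polynomial time whether a witness strategy exists, and they construct one with exponential memory. We determine how far this construction can be improved on instances that have a small witness. If an instance of size $N$ with priorities at most $d$ has a witness with $M$ memory modes, then some witness can be built in time $(MN)^{O(\log d)}$. Our main result is that, under the Exponential Time Hypothesis (ETH), the exponent cannot be lowered to $o(\log d)$, and time $N^{o(\log N/\log\log N)}$ does not suffice either. This holds for clean MDPs with one non-trivial threshold, equal to $1/2$, even if a memoryless deterministic witness is promised to exist. We also show that the least memory is NP-hard to approximate within a factor $2^{N^\delta}$, for some $\delta>0$.

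## 1 Introduction

A controller for a *Markov decision process* (MDP) may face two kinds of requirement. A *sure* objective constrains every execution, however unlikely, while a *threshold* objective constrains a probability. Berthon, Katoen and Winkler [5] combine one sure parity objective with thresholds on reaching $n$ sets of sink states. They show that strict thresholds do not conflict with the parity objective, provided the latter can be enforced from every state: the controller pursues the thresholds for exponentially many steps and then turns to parity. The price is exponential memory, even on instances where no memory is needed. We ask whether an algorithm can avoid this price.

**Running example.** A workshop owns machines $1,\dots,u$ and is offered a job every day. If it accepts, it learns the details and chooses one of the suitable machines. Using machine $j$ occasionally causes a *fault* of type $j$. Inspectors visit at random, and an inspection of type $j$ *resets* all faults of type at most $j$. Faults and inspections of higher types are much rarer than those of lower types.

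On no execution may a type of fault occur infinitely often and be reset only finitely often. On a random final day, the workshop wins a bonus if it has accepted that day's job, and it wants to win with probability above $1/2$.

This is always possible, but it takes bookkeeping. If a few machines can handle all jobs, a few small counters suffice. We will show that if the work must be spread over many machines, then every solution needs a large memory.

**This paper.** We study *output-sensitive* synthesis, where running time is measured against the input size $N$ and the least number $M$ of memory modes of a witness. The algorithm may return any finite-memory witness, written as a table. Ideally it would run in time polynomial in $M$ and $N$.

**Table 1.** Sure parity with sink reachability thresholds. New results are in bold, and $d$ bounds the priorities.

| Task | Bound | Reference |
|---|---|---|
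| Decide if a witness exists (clean, strict) | PTIME | [5] |
| Construct a witness (clean) | $2^{\mathrm{poly}(N)}$ modes | [5] |
| **Construct a witness, if one with $M$ modes exists** | time $(MN)^{O(\log d)}$ | **Thm. 2** |
| **Same, for $M=1$ (clean, strict)** | not in time $N^{O(1)+o(\log d)}$, under ETH | **Thm. 4** |
| **Same, in terms of $N$ only** | not in time $N^{o(\log N/\log\log N)}$, under ETH | **Thm. 4** |
| **Approximate $M$ within $2^{N^\delta}$ (clean, strict)** | NP-hard for some $\delta>0$ | **Thm. 5** |

**Contributions.**

(a) We observe that separating automata give a quasi-polynomial output-sensitive algorithm, for strict and for non-strict thresholds (Section 3).

(b) We prove an unconditional memory lower bound for the MDPs of the running example (Section 4). It applies to randomized strategies, and rests on estimating how much each priority contributes to the entropy of the memory.

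(c) We combine (b) with a small-space interactive proof for 3-SAT, and conclude that the exponent in (a) is optimal up to a constant factor under ETH (Section 5). The bound (b) also gives the NP-hardness result (Section 6).

Our hard instances have an unbounded number of priorities and use small probabilities written in binary. Their parity games are trivial, and a witness always exists. The lower bounds would therefore remain valid if parity games were solved in polynomial time.

**Related work.** Sure parity was combined with expected cost in [1], with one probability threshold in [6], and with almost-sure parity in stochastic games in [10, 14]. These papers treat decision problems and worst-case memory. Yamauchi and Tei [25] bound the memory of optimal pure controllers under sure constraints, with a sharp dependence on the numerical data, and leave efficient general synthesis unresolved. To our knowledge, the only computational lower bound previously known for our task is the one inherited from parity games [6].

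Parity games can be solved in quasi-polynomial time [8, 21], for instance by a product with a separating automaton [7, 11]. Our upper bound uses this product as a permissive strategy in the sense of [4]. Czerwiński et al. [13] prove a quasi-polynomial lower bound on the size of these automata, which limits one family of algorithms. Theorem 4 shows that, for our problem and under ETH, the same exponent limits all algorithms. ETH lower bounds are known for deciding Muller and Rabin games [8, 9]. Hardness results for small strategies in non-stochastic games [15] concern other size measures, as a parity game never needs more than one mode.

Several of our tools come from elsewhere. Section 4 uses the familiar decomposition of a graph into nested strongly connected components by priority (compare [13]), and an entropy inequality from [23]. Section 5 views a public-coin verifier as an MDP [12], and uses random linear fingerprints [18] and list-recoverable codes [19]. Deriving ETH-hardness of covering problems from protocols is in the spirit of [22].

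## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$ and $[n]_0=[n]\cup\{0\}$. We write $\log$ for the binary and $\ln$ for the natural logarithm.

### 2.1 MDPs and Strategies

We use the model of [5]. An MDP $\Gamma=(S,Act,\mathbf P)$ is finite and has rational transition probabilities. Every state has an enabled action. A *sink* has exactly one, which loops with probability 1.

A *strategy* $\sigma=(Q,q_\iota,\delta,o)$ has a set $Q$ of *modes* and starts in mode $q_\iota$. In state $s$ and mode $q$, it draws an enabled action from the distribution $o(q,s)$ and moves to mode $\delta(q,s)$. This induces a Markov chain $\Gamma[\sigma]$ on $S\times Q$. The strategy is *memoryless* if $|Q|=1$, and *deterministic* if every $o(q,s)$ is a point distribution.

Let $\rho\colon S\to[d]_0$ be a priority function, with $d\ge2$. A path satisfies $\rho$ if the largest priority that it sees infinitely often is even. A strategy satisfies $\mathtt S(\rho)$ if all infinite paths of $\Gamma[\sigma]$ from the initial state satisfy $\rho$, including those of probability 0.

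### 2.2 Instances and Witnesses

An *instance* $I$ consists of an MDP, an initial state and a formula
$$\mathtt S(\rho)\wedge\bigwedge_{i=1}^n\mathtt{Pr}_{\sim p_i}(\lozenge F_i),$$
where $\sim\ \in\{>,\ge\}$, the $p_i$ are rational, and the $F_i$ are sets of sinks. Its *size* $N$ is the length of its encoding, with numbers in binary. Without loss of generality, $d=O(N)$.

A *witness* is a strategy that satisfies the formula, and $\mathrm{mem}(I)$ is the least number of modes of a witness. To *construct* a witness is to output the tables of $\delta$ and $o$. Whether given tables describe a witness can be checked in polynomial time: search $\Gamma[\sigma]$ for a reachable cycle whose largest priority is odd, and solve the linear systems for the reachability probabilities.

Following [5], an instance is *clean* if, from every state, some strategy satisfies $\mathtt S(\rho)$ and some strategy reaches $\bigcup_iF_i$ with probability 1. Our lower bounds hold in a special case.

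**Definition 1 (Simple instance).** A clean instance is *simple* if its formula is
$$\mathtt S(\rho)\wedge\mathtt{Pr}_{>1/2}(\lozenge\{\mathit{win}\})\wedge\mathtt{Pr}_{>0}(\lozenge\{\mathit{win},\mathit{lose}\}),$$
every strategy reaches $\{\mathit{win},\mathit{lose}\}$ with probability 1, and some strategy reaches $\mathit{win}$ with probability 1.

The last conjunct is vacuous. It is there only to meet the definition of cleanness.

### 2.3 Existing Results

**Theorem 1 (Known results).**

1. *(Reachability [3, Ch. 10].)* The maximal probability of reaching a set of states, over all randomized history-dependent strategies, is attained by a memoryless deterministic strategy.
2. *(Multiple sink targets [16, Sect. 3].)* For sets of sinks $F_i$, one can decide in polynomial time whether some strategy satisfies $\bigwedge_i\mathtt{Pr}_{\sim p_i}(\lozenge F_i)$. If so, a memoryless one can be computed in polynomial time.
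3. *(Sure parity and strict thresholds [5].)* A clean instance with strict thresholds has a witness iff its thresholds alone can be met. In that case $\mathrm{mem}(I)\le2^{\mathrm{poly}(N)}$.
4. *(Separating automata [21, 13, 11].)* For $L,d\ge2$, one can construct in time $L^{O(\log d)}$ a deterministic automaton over $[d]_0$, with a partial transition function, that has two properties. Every word on which it has an infinite run satisfies parity. If a graph has at most $L$ vertices and all its infinite paths satisfy parity, then the automaton has an infinite run on the priority sequence of each of these paths.
5. *(Label cover [2, 24, 17].)* A label cover instance is a bipartite graph with a map from left labels to right labels on each edge. A labelling satisfies an edge if the map sends the label of its left end to that of its right end. For every $\eta>0$, it is NP-hard to distinguish instances where some labelling satisfies all edges from those where every labelling satisfies at most a fraction $\eta$. This holds for biregular graphs whose degrees and label sets are bounded in terms of $\eta$.

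By item 3, every simple instance has a finite-memory witness.

ETH [20] states that, for some $\zeta>0$, no deterministic algorithm decides satisfiability of 3-CNF formulas with $v$ variables in time $O(2^{\zeta v})$.

## 3 Sure Parity and Output-Sensitive Synthesis

We begin with the upper bound. It does not require cleanness.

**Theorem 2.** *Given an instance $I$ with $M=\mathrm{mem}(I)<\infty$, a witness can be constructed in time $(MN)^{O(\log d)}$. The algorithm does not need to know $M$.*

For fixed $d$, the time is polynomial in $M$ and $N$. For $M=1$, it is $N^{O(\log N)}$.

### 3.1 Proof of Theorem 2

For $K=2,4,8,\dots$ do the following.

1. Build the automaton of Theorem 1.4 for $L=K|S|$, with states $Z$ and transition function $\Delta$.
2. Form the product on $S\times Z$, in which action $a$ leads from $(s,z)$ to $(s',\Delta(z,\rho(s)))$ with probability $\mathbf P(s,a,s')$.
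3. Delete the pairs $(s,z)$ for which $\Delta(z,\rho(s))$ is undefined. Then repeatedly delete actions that have a deleted successor, and pairs that have no action left.
4. If the initial pair remains, turn the remaining pairs $(s,z)$ with $s\in\bigcup_iF_i$ into sinks and apply Theorem 1.2. If this yields a memoryless strategy, return it as a strategy for $\Gamma$ with modes $Z$ and update $\delta(z,s)=\Delta(z,\rho(s))$. Fill in the tables arbitrarily at deleted pairs.

A returned strategy meets the thresholds. It never reaches a deleted pair. This remains true after a target is reached, because the only action of a remaining target pair was not deleted. The automaton thus has an infinite run along every path, and $\mathtt S(\rho)$ holds.

Now let $\sigma$ be a witness with at most $K$ modes. The reachable part of $\Gamma[\sigma]$ has at most $K|S|$ vertices, and all its infinite paths satisfy parity. So the automaton never blocks along a path of $\sigma$. By induction on the deletions, no pair or action that $\sigma$ uses with positive probability is deleted. Hence $\sigma$ meets the thresholds in the pruned product, and step 4 succeeds.

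The algorithm therefore stops with $K\le2M$. Each iteration takes time polynomial in $N$ and $(K|S|)^{O(\log d)}$. ∎

## 4 Sure Parity and the Memory Cost of One Threshold

We now formalize the running example. The way in which a job determines a machine is described by an arbitrary acyclic MDP.

**Definition 2 (Verifier).** A *verifier* $V$ is an MDP with an initial state, whose only cycles are the loops at its sinks. The sinks are numbered $1,\dots,u$ and called *outcomes*. The verifier is

- *$k$-focused* if, under some memoryless deterministic strategy, at most $k$ outcomes have positive probability;
- *$m$-diffuse* if every strategy reaches every set of at most $m$ outcomes with probability at most $1/2$.

By Theorem 1.1, it is enough to check diffuseness for memoryless deterministic strategies.

**Theorem 3.** *Given a verifier $V$ with $u$ outcomes and integers $r,m,K\ge1$, one can construct a simple instance $I_K=I_K(V,r,m)$ with $d=2u$, in time polynomial in $|V|+r+m+K$, such that:*

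1. *If $V$ is $k$-focused, then $\mathrm{mem}(I_1)\le\binom{3r+k}{k}$. Moreover, for $K=\binom{3r+k}{k}$ the instance $I_K$ has a memoryless deterministic witness.*
2. *If $V$ is $m$-diffuse, then for every $K$,*
$$\mathrm{mem}(I_K)\ \ge\ \frac1{eK}\Bigl(1+\frac mr\Bigr)^{r/4}.$$

*Example 1.* Suppose that each job requires a uniformly random machine out of $u=2m$. This verifier is $m$-diffuse. For $r=m$, the instance $I_1$ has $O(m)$ states and needs at least $2^{m/4}/e$ modes. This is so although the threshold $1/2$ is far below the unconstrained optimum 1.

**The construction.** Put $R=2(r+1)u^22^m$ and $\lambda_j=R^{-j}$. For every $j\in[u]_0$,
$$(r+1)\sum_{i=j+1}^{u+1}\lambda_i\ \le\ \frac{2(r+1)\lambda_j}{R}\ =\ \frac{\lambda_j}{u^22^m}.\tag{1}$$

The MDP of $I_1$ contains $V$, without the loops at its outcomes. It also has an initial state $\mathit{home}$, an extra outcome $0$, sinks $\mathit{win}$ and $\mathit{lose}$, and states $\mathit{fault}_j$ and $\mathit{reset}_j$ for $j\in[u]$. We set
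$$\rho(\mathit{fault}_j)=2j-1,\qquad\rho(\mathit{reset}_j)=2j,$$
and give all other states priority 0.

At $\mathit{home}$, action $\mathit{play}$ leads to the initial state of $V$, and action $\mathit{pass}$ leads to outcome 0. Each outcome $j\in[u]_0$ has a single action, which leads

- to $\mathit{reset}_i$ with probability $\lambda_i$, for every $i\in[u]$;
- to $\mathit{fault}_j$ with probability $r\lambda_j$, if $j\ge1$;
- with probability $\lambda_{u+1}$, to $\mathit{win}$ if $j\ge1$ and to $\mathit{lose}$ if $j=0$;
- to $\mathit{home}$ with the remaining probability, which is positive by (1).

Fault and reset states lead to $\mathit{home}$. A *round* runs from a visit to $\mathit{home}$ until the next visit, or until a sink is reached.

To obtain $I_K$, we add to every non-sink state a *register* with values in $[K]$ and initial value 1. Each action additionally chooses the next value of the register. The register has no effect on priorities or probabilities.

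All probabilities have polynomially many bits. Every round ends in a sink with probability $\lambda_{u+1}$, so every strategy reaches a sink almost surely. Always playing reaches $\mathit{win}$ with probability 1, and always passing satisfies $\mathtt S(\rho)$ from every state. With the formula of Definition 1, $I_K$ is thus a simple instance.

**Configurations.** Fix a finite-memory strategy $\sigma$ for $I_K$, with modes $Q$. A *configuration* is a pair of a register value and a mode with which $\mathit{home}$ is visited with positive probability. Let $C$ be the set of configurations, so $|C|\le K|Q|$.

For $c\in C$, let $x_j(c)$ be the probability that a round started in $c$ has outcome $j$. Let $\pi(c)$ be $\lambda_{u+1}$ times the expected number of rounds started in $c$. The expected total number of rounds is $1/\lambda_{u+1}$, so $\pi$ is a distribution on $C$ with full support. Moreover,
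$$\Pr(\lozenge\mathit{win})=\sum_{c\in C}\pi(c)\sum_{j=1}^ux_j(c).\tag{2}$$

Define $g(z)=z\ln(1+1/z)$ for $z>0$, and $g(0)=0$. Theorem 3 follows from two lemmas.

**Lemma 1.** *If $V$ is $k$-focused, then $I_1$ has a deterministic witness with at most $\binom{3r+k}{k}$ modes.*

**Lemma 2 (Entropy bound).** *If $\sigma$ satisfies $\mathtt S(\rho)$ and $|C|\le2^m$, then*
$$\ln|C|\ \ge\ \sum_{c\in C}\pi(c)\sum_{j=1}^ug\bigl(r\,x_j(c)\bigr)\ -\ 1.$$

### 4.1 Proof of Lemma 1

Let $\tau$ be a memoryless deterministic strategy for $V$ whose outcome distribution $(x_j)$ has a support $U$ of size at most $k$. Our strategy keeps a counter for each $j\in U$, initially 0. It increments counter $j$ at $\mathit{fault}_j$ and sets it to 0 at $\mathit{reset}_j$. If the counters sum to less than $3r$, it plays and follows $\tau$. Otherwise it passes.

The sum never exceeds $3r$, so there are at most $\binom{3r+k}{k}$ modes. Since the counters are bounded, a path that visits $\mathit{fault}_j$ infinitely often also visits $\mathit{reset}_j$ infinitely often. Hence $\mathtt S(\rho)$ holds.

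Fix $j\in U$ and put $\lambda'=\lambda_j/(1-\lambda_{u+1})$. Let $E_t$ be the expected value of counter $j$ after $t$ rounds, conditioned on no sink having been reached. The probability that a round ends in a sink depends neither on the past nor on the outcome. Therefore $E_0=0$ and
$$E_{t+1}\le(1-\lambda')E_t+\lambda'rx_j .$$
By induction, $E_t\le rx_j$ for all $t$.

The conditional expectation of the sum of the counters is thus at most $r$. By Markov's inequality, in each round the strategy passes with probability at most $1/3$, given that this round takes place. It follows that $\Pr(\lozenge\mathit{win})\ge2/3$. ∎

### 4.2 Proof of Lemma 2

We have
$$g'(z)=\ln(1+1/z)-\frac1{1+z}>0,\qquad g''(z)=-\frac1{z(1+z)^2}<0.$$
So $g$ is increasing and concave. Since $g(0)=0$, it is also subadditive. From $\ln(1+y)\le\sqrt y$ we get $g(z)\le\sqrt z$.

**The chain of rounds.** We define a Markov chain on $C$ with labelled edges. For $p\in[2u]_0$, the edge from $c$ to $c'$ with label $p$ has the probability that a round started in $c$ ends in $c'$ and has largest priority $p$. Edges of probability 0 are omitted. In place of absorption, every $c$ gets an edge to the initial configuration, with label $2u+2$ and probability $\lambda_{u+1}$. The balance equations for expected numbers of visits say that $\pi$ is stationary for this chain.

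The chain has three properties.

- **(P1)** For $j\in[u]$, the edges from $c$ with label $2j$ have total probability $\lambda_j$. Those with label $2j-1$ have total probability $r\lambda_jx_j(c)$.
- **(P2)** The edges from $c$ with labels above $2j$ have total probability at most $\lambda_j/(u^22^m)$, by (1).
- **(P3)** No closed walk has an odd largest label. Such a walk would avoid the label $2u+2$, and repeating it would give a path of $\sigma$ that violates $\rho$.

For $j\in[u]_0$, let $\mathcal P_j$ be the partition of $C$ into the strongly connected components of the graph of edges with labels at most $2j$. Then $\mathcal P_{j-1}$ refines $\mathcal P_j$. Let
$$H_j=\sum_{B\in\mathcal P_j}\pi(B)\ln\frac1{\pi(B)}$$
be the entropy of $\mathcal P_j$. Since $\ln|C|\ge H_0\ge H_0-H_u$, it suffices to show, for each $j\in[u]$, that
$$\sum_{c\in C}\pi(c)\,g\bigl(rx_j(c)\bigr)\ \le\ H_{j-1}-H_j+\frac1u.\tag{3}$$

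Fix $j$. For a class $A\in\mathcal P_{j-1}$, contained in the class $B\in\mathcal P_j$, put
$$\mu_A=\frac{\pi(A)}{\pi(B)},\qquad y_A=\frac1{\pi(A)}\sum_{c\in A}\pi(c)\,rx_j(c).$$

**Faults in $A$ are paid for by resets outside $A$.** Give each edge a *flow*, equal to its probability times the $\pi$-mass of its source. As $\pi$ is stationary, the flow is a circulation. It is therefore a non-negative weighted sum of simple cycles.

Call a cycle *high* if it has a label above $2j$, and *low* otherwise. By (P2), the high cycles have total weight at most $\lambda_j/(u^22^m)$. Let $\lambda_j\varepsilon_A$ be the flow that they put on edges with label $2j-1$ and source in $A$. A simple cycle has at most $|C|\le2^m$ edges, so
$$\sum_A\varepsilon_A\le\frac1{u^2}.\tag{4}$$

Consider a low cycle, and an edge on it with label $2j-1$ and source in $A$. The whole cycle lies in $B$. Take the segment of the cycle that starts with this edge and ends at the first arrival in $A$.

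This segment contains an edge with label $2j$. Otherwise we could close it by a path inside $A$ with labels at most $2j-2$, contradicting (P3). Only the first edge of the segment has its source in $A$. Hence the edge with label $2j$ has its source in $B\setminus A$. For the same reason, different starting edges on the cycle give edge-disjoint segments.

It follows that the flow of low cycles on label $2j-1$ from $A$ is at most the total flow on label $2j$ from $B\setminus A$. By (P1), this reads
$$\lambda_j\pi(A)y_A-\lambda_j\varepsilon_A\le\lambda_j\bigl(\pi(B)-\pi(A)\bigr),$$
that is,
$$y_A\ \le\ \frac{1-\mu_A}{\mu_A}+\frac{\varepsilon_A}{\pi(A)}.\tag{5}$$

**From flows to entropy.** Apply Jensen's inequality within each $A$, and then (5) with the monotonicity and subadditivity of $g$:
$$\begin{aligned}\sum_c\pi(c)\,g(rx_j(c))&\le\sum_A\pi(A)\,g(y_A)\\&\le\sum_B\pi(B)\sum_{A\subseteq B}(1-\mu_A)\ln\frac1{1-\mu_A}\ +\ \sum_A\pi(A)\,g\Bigl(\frac{\varepsilon_A}{\pi(A)}\Bigr).\end{aligned}$$
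Here a term with $\mu_A=1$ is read as 0. By Jensen's inequality and (4), the last sum is at most $g(1/u^2)\le1/u$.

For the first sum, we claim that for each $B$,
$$\sum_{A\subseteq B}(1-\mu_A)\ln\frac1{1-\mu_A}\ \le\ \sum_{A\subseteq B}\mu_A\ln\frac1{\mu_A}.\tag{6}$$
This is the inequality between extropy and entropy from [23], and we include a proof. If $B$ consists of one class, both sides are 0. Otherwise, substitute $\sum_{A'\ne A}\mu_{A'}$ for the factor $1-\mu_A$. The left side becomes
$$\sum_{A'}\mu_{A'}\ln\frac1{\prod_{A\ne A'}(1-\mu_A)},$$
and $\prod_{A\ne A'}(1-\mu_A)\ge1-\sum_{A\ne A'}\mu_A=\mu_{A'}$. This proves (6).

By the chain rule for entropy, the right sides of (6), weighted by $\pi(B)$, sum to $H_{j-1}-H_j$. This gives (3). ∎

### 4.3 Proof of Theorem 3

The first claim of item 1 is Lemma 1. For the second, store the mode of that witness in the register.

For item 2, let $\sigma$ be a finite-memory witness for $I_K$. Since $|C|\le K|Q|$, it suffices to show $|C|\ge e^{-1}(1+m/r)^{r/4}$. If $|C|>2^m$, this holds because $(1+m/r)^{r/4}\le e^{m/4}<2^m$. Otherwise Lemma 2 applies.

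Fix $c\in C$, and let $\bar x(c)=\sum_{j=1}^ux_j(c)$ be the probability of playing in $c$. Fewer than $m$ outcomes $j\in[u]$ have $x_j(c)>1/m$. Conditioned on playing, $\sigma$ acts as a randomized history-dependent strategy for $V$. As $V$ is $m$-diffuse, these outcomes have total probability at most $\bar x(c)/2$.

Every other $j\in[u]$ satisfies $g(rx_j(c))\ge rx_j(c)\ln(1+m/r)$. Hence
$$\sum_{j=1}^ug(rx_j(c))\ \ge\ \frac r2\,\bar x(c)\ln\Bigl(1+\frac mr\Bigr).$$
By (2), $\sum_c\pi(c)\bar x(c)\ge1/2$. Lemma 2 now gives $\ln|C|\ge\frac r4\ln(1+m/r)-1$. ∎

The proof only used $\Pr(\lozenge\mathit{win})\ge1/2$. All our lower bounds therefore also hold with non-strict thresholds.

## 5 Sure Parity and Memoryless Witnesses That Are Hard to Find

We can now state the main result.

**Theorem 4.** *Assume ETH. There is $\varepsilon>0$ with the following property. Let $c$ be any constant, and let $T$ be either of*
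$$N^{c+\varepsilon\log d}\qquad\text{and}\qquad N^{c+\varepsilon\log N/\log\log N}.$$
*Then no deterministic algorithm running in time $O(T)$ can*

1. *construct a witness for every simple instance that has a memoryless deterministic witness, or*
2. *distinguish simple instances that have a memoryless deterministic witness from those with $\mathrm{mem}(I)>T$.*

*For the first bound, this holds already on instances with $d=O(\log^2N)$.*

Item 1 matches the exponent of Theorem 2. Item 2 shows that the difficulty is not caused by having to write down a table.

By Theorem 3, we need a verifier of subexponential size that is focused if a given formula is satisfiable, and diffuse otherwise. Its last step uses a code with a list recovery property.

**Definition 3 (Scattering code).** Let $E\colon D\to\Sigma^\kappa$. A set $W\subseteq\Sigma$ *captures* $y\in D$ if more than $\kappa/8$ positions of $E(y)$ carry a letter of $W$. The map $E$ is *$\ell$-scattering* if every set of at most $\ell$ letters captures at most $\ell$ elements of $D$.

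*Example 2.* The identity map, with $\Sigma=D$ and $\kappa=1$, is $\ell$-scattering for every $\ell$. It will give the second bound of Theorem 4. The first bound needs a small alphabet, because letters turn into priorities.

In the rest of this section, $\psi$ is a 3-CNF formula with $v$ variables, where $v$ exceeds a suitable absolute constant. We assume that $\psi$ has $t\ge1$ clauses, all distinct and non-empty, so that $t\le8v^3$. Put $w=\lceil5\log v\rceil$, and let $\mathbb F$ be the field with $2^w$ elements.

**Lemma 3.** *Let $a,b,\ell\in[v]$ satisfy $abw\ge v$, and let $E\colon\mathbb F^a\to\Sigma^\kappa$ be $\ell$-scattering. From $\psi$ and $E$ one can construct a verifier with $8b|\Sigma|$ outcomes, in time polynomial in $2^{w(a+b)}+\kappa+|\Sigma|$. It is $8b\kappa$-focused if $\psi$ is satisfiable, and $b\ell$-diffuse otherwise.*

**Lemma 4.** *For $a=\lfloor\log v\rfloor$, $\ell=\lfloor\sqrt v\rfloor$ and $\kappa=64w$, an $\ell$-scattering map $E\colon\mathbb F^a\to[v]^\kappa$ can be computed deterministically in time $2^{O(\sqrt v\log^2v)}$.*

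### 5.1 Proof of Lemma 3

Split the variables into $a$ *rows* of at most $bw$ variables each. A polynomial over $\mathbb F$ of degree less than $b$ has $bw$ coefficient bits, so it specifies an assignment to a row. A *claim* for a clause is a pair $(i,p)$ of a row and such a polynomial, where the assignment $p$ to row $i$ makes some literal of the clause true. Fix a set $X\subseteq\mathbb F$ of $8b$ points.

The verifier stores a vector $\alpha\in\mathbb F^a$ and a polynomial $f$ of degree less than $b$. Both are initially zero. It runs in three phases.

1. For each clause in turn, the controller chooses a claim $(i,p)$ for it. Then $\gamma\in\mathbb F$ is drawn uniformly, $\gamma$ is added to $\alpha_i$, and $\gamma p$ is added to $f$.
2. A point $\xi\in X$ is drawn uniformly. The controller chooses $y\in\mathbb F^a$ with $\alpha\cdot y=f(\xi)$. If $\alpha=0$, it may choose any $y$.
3. A position of $E(y)$ is drawn uniformly. If it carries the letter $z$, the outcome is $(\xi,z)\in X\times\Sigma$.

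A state other than an outcome consists of $\alpha$, $f$, and either a clause number or a point $\xi$. This gives the stated construction time.

**Satisfiable formulas.** Let $p_1,\dots,p_a$ specify a satisfying assignment. For each clause, the controller fixes a row $i$ containing a true literal and claims $(i,p_i)$. Then $f=\sum_i\alpha_ip_i$ throughout. In phase 2 it can therefore choose $y=(p_1(\xi),\dots,p_a(\xi))$, which depends only on $\xi$. This strategy is memoryless and deterministic, and it reaches at most $|X|\kappa=8b\kappa$ outcomes.

**Unsatisfiable formulas.** Fix a memoryless deterministic strategy and a set $U$ of at most $b\ell$ outcomes. Put $U_\xi=\{z\mid(\xi,z)\in U\}$, and call $\xi$ *heavy* if $|U_\xi|>\ell$. If $\xi$ is not heavy, let $Y_\xi$ be the set of vectors captured by $U_\xi$. Otherwise let $Y_\xi=\emptyset$. In both cases $|Y_\xi|\le\ell$.

Every execution of phase 1 contains two claims $(i,p)$ and $(i,p')$ with $p\ne p'$. Otherwise the claims would combine into an assignment that satisfies every clause. We call the first such pair the *conflict*.

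For a fixed point $\xi$ and vector $y'$, a step of phase 1 with claim $(i,p)$ changes the quantity $\alpha\cdot y'-f(\xi)$ by $\gamma\,(y'_i-p(\xi))$. Call the step *lucky* for $(\xi,y')$ if $y'_i\ne p(\xi)$ and the quantity is 0 after the step. Since $\gamma$ is drawn after the claim is made, this has probability at most $1/|\mathbb F|$.

The point drawn in phase 2 is independent of phase 1. Each of the following four events thus has probability at most $1/8$.

- **(A)** The point $\xi$ is heavy. At most $b$ of the $8b$ points are heavy.
- **(B)** The two polynomials of the conflict agree at $\xi$. They agree at fewer than $b$ points.
- **(C)** Phase 1 ends with $\alpha=0$, or some step is lucky for $(\xi,y')$ with $y'\in Y_\xi$. The last step makes one coordinate of $\alpha$ uniform, so this event has probability at most $(1+t\ell)/|\mathbb F|\le9v^4/v^5\le1/8$.
- **(D)** The point $\xi$ is not heavy, $y\notin Y_\xi$, and the letter drawn lies in $U_\xi$. Here $U_\xi$ does not capture $y$, which gives the bound.

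Suppose that none of (A), (B) and (C) occurs. Then the chosen vector satisfies $\alpha\cdot y-f(\xi)=0$. One of the two claims of the conflict has $y_i\ne p(\xi)$. Consider the last step of phase 1 whose claim $(i,p)$ has $y_i\ne p(\xi)$. Later steps do not change $\alpha\cdot y-f(\xi)$, so this step is lucky for $(\xi,y)$.

As (C) does not occur, $y\notin Y_\xi$. The outcome can then lie in $U$ only if (D) occurs. Altogether, $U$ is reached with probability at most $4/8=1/2$. ∎

### 5.2 Proof of Lemma 4

Choose all letters of all words $E(y)$ independently and uniformly from $[v]$. A fixed set $W$ of $\ell$ letters captures a fixed $y$ with probability at most
$$2^\kappa(\ell/v)^{\kappa/8}\le(2v^{-1/16})^\kappa\le v^{-\kappa/32}=v^{-2w},$$
where we use that $v$ is large.

Consider the pairs $(W,Y)$ of a set of $\ell$ letters and a set of $\ell+1$ vectors. Call such a pair *bad* if $W$ captures every $y\in Y$. A map with no bad pair is $\ell$-scattering.

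Since $|\mathbb F^a|\le v^w$, there are at most $v^{(w+1)(\ell+1)}$ pairs. Each is bad with probability at most $v^{-2w(\ell+1)}$. The expected number of bad pairs is therefore less than 1.

Now fix the letters one at a time, always choosing a value that does not increase the conditional expectation. The final map has no bad pair. Each conditional expectation is a sum, over all pairs, of products of binomial tail probabilities, and can be computed exactly in time $2^{O(\sqrt v\log^2v)}$. There are at most $\kappa v^w$ letters to fix, with $v$ values each. ∎

### 5.3 Proof of Theorem 4

We give two reductions. Both take the verifier $V$ of Lemma 3 and output $I_K(V,r,m)$, where
$$k=8b\kappa,\qquad m=b\ell,\qquad K=\binom{3r+k}{k}.$$
If $\psi$ is satisfiable, this instance has a memoryless deterministic witness by Theorem 3.1.

**First reduction.** Take $a$, $\ell$, $\kappa$ and $E$ from Lemma 4. Put $b=\lceil v/(aw)\rceil$ and $r=k$. Then
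$$b=\Theta(v/\log^2v),\qquad k=\Theta(v/\log v),\qquad2^k\le K\le16^k,\qquad\frac mr=\frac\ell{8\kappa}\ge v^{1/3}.$$
As $w(a+b)=O(v/\log v)$, both the construction time and $N$ are $2^{O(v/\log v)}$. We have $d=16bv=O(k^2)$, which is $O(\log^2N)$ because $N\ge K$. In particular,
$$\log N\cdot\log d=O(v).$$
If $\psi$ is unsatisfiable, Theorem 3.2 gives
$$\mathrm{mem}(I_K)\ge\frac{v^{k/12}}{e\,16^k}=2^{\Omega(v)}.$$

**Second reduction.** Take $a=b=\lceil\sqrt{v/w}\,\rceil$ and $\ell=r=v$, and let $E$ be the identity. Then $k=8b$ and
$$K\le(3v+1)^k=2^{O(\sqrt{v\log v})}.$$
Both the construction time and $N$ are $2^{O(\sqrt{v\log v})}$. Hence
$$\frac{\log^2N}{\log\log N}=O(v).$$
If $\psi$ is unsatisfiable, then $m\ge r$ and Theorem 3.2 give $\mathrm{mem}(I_K)\ge2^{v/4}/(eK)=2^{\Omega(v)}$.

**Conclusion.** Use the first reduction for the first bound $T$, and the second for the second. There are absolute constants $\beta,\theta>0$ such that, in both cases,

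- the reduction takes time $2^{o(v)}$;
- $T\le2^{\varepsilon\beta v+o(v)}$, for every fixed $c$;
- unsatisfiable formulas give $\mathrm{mem}(I_K)\ge2^{\theta v}$.

Take $\varepsilon<\theta/\beta$. For large $v$, an algorithm as in item 2 then decides whether $\psi$ is satisfiable.

Given an algorithm as in item 1, run it for its time bound $O(T)$, and accept iff it has output a witness. It does so if $\psi$ is satisfiable. If $\psi$ is unsatisfiable and $v$ is large, every witness is too large to be written in this time.

In both cases we decide satisfiability in time $2^{o(v)}\,T^{\beta'}$, where the absolute constant $\beta'\ge1$ accounts for the simulation and for checking the output. If moreover $\varepsilon\beta\beta'<\zeta$, this contradicts ETH. ∎

## 6 Sure Parity and Approximating the Least Memory

With a verifier of polynomial size, Theorem 3 gives a result that does not depend on ETH.

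**Theorem 5.** *For every integer $c\ge2$, the following is NP-hard: given a simple instance $I$ and an integer $B$ in binary, distinguish $\mathrm{mem}(I)\le B$ from $\mathrm{mem}(I)>B^c$. Moreover, for some $\delta>0$, it is NP-hard to approximate $\mathrm{mem}(I)$ within a factor $2^{N^\delta}$ on simple instances.*

Thus, unless $\mathsf P=\mathsf{NP}$, even the number of memory *bits* has no polynomial-time constant-factor approximation.

### 6.1 Proof of Theorem 5

Put $\ell=2^{16c+8}$. Take a label cover instance from Theorem 1.5 with $\eta=1/(16\ell)$, and let $k$ be its number of right vertices.

The verifier draws a uniform left vertex, and the controller chooses a label for it. The verifier then draws a uniform incident edge. The outcome is the right end of this edge, together with the image of the chosen label. By biregularity, both the edge and its right end are uniformly distributed. Memoryless deterministic strategies are exactly the labellings of the left side.

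If some labelling satisfies all edges, the verifier is $k$-focused.

Suppose that the verifier is not $\ell k$-diffuse. Then some left labelling reaches a set $U$ of at most $\ell k$ outcomes with probability above $1/2$. At most a quarter of the right vertices have more than $4\ell$ labels in $U$. So, with probability above $1/4$, the outcome lies in $U$ and its vertex has at most $4\ell$ labels in $U$.

Give each right vertex a uniformly random one of its labels in $U$, or any label if it has none. In expectation, this satisfies more than a fraction $1/(16\ell)=\eta$ of the edges. Hence negative instances of label cover give $\ell k$-diffuse verifiers.

Apply Theorem 3 with $r=k$, $m=\ell k$ and $K=1$, and put $B=16^k$. Positive instances give $\mathrm{mem}(I_1)\le\binom{4k}k\le B$. Negative instances give
$$\mathrm{mem}(I_1)\ge\ell^{k/4}/e=B^c\,4^k/e>B^c.$$

Finally, fix $c=2$. The degrees and label sets are bounded, so $N$ is polynomial in $k$. The two cases differ by a factor of more than $16^k$, which is at least $2^{N^\delta}$ for a suitable $\delta>0$. ∎

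## 7 Conclusion and Future Work

On clean MDPs, a sure parity objective does not affect which strict thresholds can be met [5], but it does affect the cost of finding a strategy. Without it, a memoryless witness can be found in polynomial time. With it, output-sensitive synthesis takes time $(MN)^{O(\log d)}$, and under ETH this exponent is optimal up to a constant factor, already for $M=1$.

Two questions remain open. In terms of $N$ alone, our bounds for $M=1$ leave a factor $\log\log N$ in the exponent. Our hardness of approximation also uses unboundedly many priorities, and we do not know how well the least memory can be approximated in time polynomial in $N$ when $d$ is fixed.
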